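# Determining the finest modal decomposition of networks with nonresonant delays, with applications to connected vehicle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with nonidentical coupling delays can be decoupled formally into modal equations with distributed delays. We ask whether these distributions decay, and how far the network can be decoupled if they are required to. Both questions are answered exactly for strongly connected networks with real gains and rationally independent delays. The modes fall into explicit blocks, and each block either separates into single modes or does not separate at all. The growth rate of each distribution is fixed by a collision of eigenvalues in a real, sign-changed copy of the coupling matrix. If, in addition, the gains are equal, there are no self-links, and each node has at least two inputs, then every nonzero distribution grows exponentially. In a car-following model that is stable for all delays, an arbitrarily small change of the delays can make the modal equations diverge.

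---

Delayed couplings occur in neural circuits, laser arrays and vehicle platoons. When all delays are equal, diagonalizing the adjacency matrix reduces the linearized dynamics to equations of the size of one node [1]. Szalai and Orosz [2] extended this reduction to unequal delays by diagonalizing in the Laplace domain, and their approach was later carried over to periodic orbits [3]. Each mode then acquires a delay distribution, usually with unbounded support. Such a mode can be truncated, or studied as a system in its own right, only if its memory fades. Here we determine when this happens for rationally independent delays, and which groups of modes can still be separated when it does not.

Several ingredients of the problem have been studied. The leading asymptotics of the eigenvalues, which give the first delay of each mode, follow from optimal assignment problems [4]. The eigenvalues of all matrices with prescribed entry moduli fill annuli, and the gaps between them are described by diagonal dominance [5,6]. For a polynomial with independent coefficients, the convergence domains of the root series are described by the discriminant [7]. These results do not settle our question. The coefficients of a network's characteristic polynomial are dependent, and modes sharing an annulus may or may not be separable. We give an exact test for separation within an annulus and prove that no partial separation is possible there.

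Our example is the three-vehicle ring of [2]. Its distributions do decay when five of the six delays coincide and the sixth is longer, as assumed there. We show that the decay depends on this coincidence.

Consider the linear network

$$
\dot y_i(t)=L\,y_i(t)+R\sum_{j=1}^N a_{ij}\,y_j(t-\tau_{ij}),\qquad i=1,\dots,N, \tag{1}
$$

with $N\ge2$ and real gains. The $E$ pairs $e=(i,j)$ with $a_e\ne0$ are the links, and self-links are allowed. Unless stated otherwise, the graph is strongly connected and the delays $\tau_e>0$ are *nonresonant*, that is, linearly independent over $\mathbb Q$. Almost all delay vectors are nonresonant.

A *cover* $\nu$ is a set of links forming node-disjoint directed cycles, possibly empty. We identify it with its indicator vector in $\mathbb R^E$. Let $|\nu|$ be its number of links, let $m=\max|\nu|$, and let $\operatorname{sg}\nu$ be $-1$ raised to its number of cycles. The matrix $Z$ with entries $z_e$ on the links satisfies

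$$
\det(\Lambda I-Z)=\Lambda^{N-m}Q(\Lambda,z),\qquad
Q=\sum_\nu \operatorname{sg}\nu\; z^\nu\Lambda^{m-|\nu|}. \tag{2}
$$

The *modes* $\Lambda_1(s),\dots,\Lambda_m(s)$ are the roots of $Q$ at $z_e=a_e\mathrm e^{-s\tau_e}$. They are the eigenvalues of $B(s)=[a_{ij}\mathrm e^{-s\tau_{ij}}]$ that do not vanish identically.

To expand them, take the lower convex hull of the points $(|\nu|,\nu\cdot\tau)$, with vertices $\mu_0=\emptyset,\mu_1,\dots,\mu_F$. For its $f$th edge write $\mu=\mu_{f-1}$, $\mu'=\mu_f$ and $p=|\mu'|-|\mu|$, and let $T_f>0$ be the slope. Every other cover lies strictly above the line through this edge. Indeed, by nonresonance a cover on the line is an affine combination of the 0–1 vectors $\mu,\mu'$, so it is one of them.

The indices $|\mu|<k\le|\mu'|$ form *family* $f$. Put $z_e=\mathrm e^{\zeta_e}$ and

$$
\ell_k(\zeta)=\omega_k\,\mathrm e^{(\mu'-\mu)\cdot\zeta/p},
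$$

where $\omega_k$ runs in cyclic order through the $p$th roots of $-\operatorname{sg}\mu\operatorname{sg}\mu'$. Substituting $\Lambda=\ell_ku$ into $Q=0$ gives

$$
1-u^{-p}+\sum_{\nu\ne\mu,\mu'}Y_\nu u^{|\mu|-|\nu|}=0,\qquad
Y_\nu=\operatorname{sg}\mu\operatorname{sg}\nu\;z^{\nu-\mu}\ell_k^{|\mu|-|\nu|}. \tag{3}
$$

The solution near $u=1$ is a convergent power series in the $Y_\nu$. Hence

$$
\Lambda_k(\zeta)=\sum_\alpha b_{k,\alpha}\,\mathrm e^{\alpha\cdot\zeta}, \tag{4}
$$

where the exponents are sums of vectors from a fixed finite set, each having positive scalar product with $\tau$.

We say that $\zeta$ has *level* $c$ if $|z_e|=w_e(c):=|a_e|\mathrm e^{-c\tau_e}$ for all links. At high levels the $Y_\nu$ are small, so (4) converges and gives $m$ distinct roots. Setting $\zeta=\log a-s\tau$ and inverting the Laplace transform yields the delay distributions of [2]. They and their *growth rates* are

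$$
\lambda_k(\xi)=\sum_\alpha\rho_{k,\alpha}\,\delta(\xi-\alpha\cdot\tau),\qquad
\gamma_k=\inf\Big\{c:\sum_\alpha|\rho_{k,\alpha}|\,\mathrm e^{-c\,\alpha\cdot\tau}<\infty\Big\}. \tag{5}
$$

The memory of mode $k$ fades exponentially if and only if $\gamma_k<0$.

More generally, a set $S$ of modes *splits off at level* $c$ if the coefficients of

$$
Q_S=\prod_{k\in S}\big(\Lambda-\Lambda_k(s)\big)
$$

extend holomorphically to $\operatorname{Re}s>c_1$ for some $c_1<c$. Any similarity that makes $B(s)$ block triangular, with exponentially decaying kernels in the diagonal blocks, produces sets that split off at level $0$. Conversely, if $S$ splits off at level $0$, step (i) below shows that the companion matrix of $Q_S$ has such kernels. It defines an $|S|$-node system carrying exactly the modes in $S$.

Our criteria use only the moduli of the entries. Regard $\Lambda I-Z$ as a sum of $E$ link *terms* $-z_e$ and $N$ *idle terms* $\Lambda$. Adding to a cover $\nu$ the idle terms of the nodes it misses gives a set $\bar\nu$ with one term in each row and column. Every such set arises in this way. We write $[\nu]$ for its signed monomial in the determinant.

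The sets $\bar\mu$ and $\bar\mu'$ differ along a single alternating cycle. Otherwise, switching one cycle would give two other covers with sum $\mu+\mu'$, and these cannot both lie above the line. The rows of this cycle are called *contested*.

Given $r>0$ and $c$, assign weight $w_e(c)$ to each link term and weight $r$ to each idle term. For a vector $x\ge0$, the *load* of a term in column $j$ is its weight times $x_j$. A set of terms *wins* a row if it carries more than half of that row's load. At $(r,c)$ we say that

- a cover $\nu$ *dominates* if, for every nonzero $x\ge0$, the set $\bar\nu$ wins some row;
- the pair $\mu,\mu'$ *dominates* if, for every nonzero $x\ge0$, either $\bar\mu$ or $\bar\mu'$ wins some row, or $\bar\mu\cup\bar\mu'$ wins every contested row.

For fixed $(r,c)$, the second condition is decided by finitely many linear feasibility problems. The first is the dominance condition of Camion and Hoffman [5]. If the matrix $D$ holds the weights of $\bar\nu$ and $K$ holds the others, Perron–Frobenius theory turns it into a bound on the spectral radius,

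$$
\varrho(D^{-1}K)<1. \tag{6}
$$

The spectral radius of a nonnegative matrix with log-convex entries is log-convex [8]. Applying this in the variable $\log r$ shows that the values of $r$ at which $\mu_f$ dominates form an open interval $J_f(c)$. The interval $J_0(c)$ contains all large $r$.

For $0<f<F$, *cut* $f$ is *open* at level $c$ if $J_f(c)\neq\emptyset$. Cut $f$ lies between families $f$ and $f+1$, and the open cuts divide the modes into *blocks*. A family with $p\ge2$ is *resolved* if $J_{f-1}(c)$ and $J_f(c)$ are nonempty and its pair dominates at every $r$ between them. A resolved family is a block by itself. We shall prove the following results.

**Theorem 1.** *For a strongly connected network with real gains and nonresonant delays, a set of modes splits off at level $c$ if and only if it is a union of blocks and of single modes from resolved families.*

**Theorem 2.** *Under the same assumptions, consider the real polynomials $Q(\Lambda,z)$ with $z_e=\pm w_e(c)$, where the signs are chosen independently. Every mode of family $f$ has the same growth rate. It is the largest real $c$ at which one of these polynomials has a multiple real root whose modulus is the $j$th largest root modulus, for some $|\mu_{f-1}|<j\le|\mu_f|$. The rate is $-\infty$ if there is no such $c$. Moreover,*

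$$
\max_k\gamma_k=\sup\Big\{c\in\mathbb R:\ \prod_{\text{signs}}\operatorname{Disc}_\Lambda Q\big(\Lambda,\pm w(c)\big)=0\Big\}. \tag{7}
$$

Thus a search for branch points over all frequencies reduces to finitely many real equations in one unknown. The proof has seven steps.

(i) *If $S$ splits off at level $c$, the series in $\zeta$ for the coefficients of $Q_S$ converge absolutely near every point of level at least $c$.*

This is Bohr's mean value argument. By the identity theorem, $Q_S$ divides $Q$ for $\operatorname{Re}s>c_1$. Each coefficient $H(s)=\sum\rho_\alpha\mathrm e^{-s\alpha\cdot\tau}$ of $Q_S$ is therefore bounded on $\operatorname{Re}s\ge c'$ whenever $c'>c_1$.

By nonresonance, distinct exponents have distinct delays $\alpha\cdot\tau$. So $\rho_\alpha$ is the mean of $H(s)\mathrm e^{s\alpha\cdot\tau}$ along a vertical line far to the right. Cauchy's theorem moves that line to $\operatorname{Re}s=c'$, giving

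$$
|\rho_\alpha|\,\mathrm e^{-c'\alpha\cdot\tau}\le\sup_{\operatorname{Re}s=c'}|H|\le\Big(1+\sum_e w_e(c')\Big)^m. \tag{8}
$$

Now $\|\alpha\|=O(\alpha\cdot\tau)$, and the number of exponents with $\alpha\cdot\tau\le T$ grows polynomially in $T$. Taking $c'<c$ proves the claim. In particular, $\{k\}$ splits off at level $c$ exactly when $\gamma_k<c$.

The interior of the set of absolute convergence is a convex tube in $\mathbb C^E$, and $Q_S$ divides $Q$ throughout it.

(ii) *On this tube, $Q_S$ and $Q/Q_S$ have no common root.*

First, $Q$ is irreducible. It is homogeneous and not divisible by $\Lambda$, so it suffices to consider a factorization of $Q(1,z)$ into two factors with constant term one. Each variable occurs in exactly one factor, and the monomials of each factor are covers. Two links entering the same node occur in no common cover, so they belong to the same factor. The links of a cycle also belong to the same factor, because a cycle is not a disjoint union of two nonempty covers. Strong connectivity then puts all links in one factor.

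Next we use an argument of Bath, Mustață and Walther [9, Claim 3.5]. Write $Q=Q^0+z_eQ^1$ with $Q^0,Q^1$ independent of $z_e$. These are coprime, so their common zero set in $\mathbb C^{E+1}$ has dimension at most $E-1$. It contains the singular locus of $Q=0$. A component of that locus of dimension $E-1$ would be a component of this common zero set, hence invariant under translation of $z_e$. This would hold for all $E$ links, which is impossible. So the singular locus has dimension at most $E-2$.

The resultant of $Q_S$ and $Q/Q_S$ is holomorphic on the tube. If it vanished anywhere, it would vanish on a set of dimension at least $E-1$. By the product rule, a singular point of $Q=0$ would lie over every point of that set. This contradiction proves (ii).

Let $V_c$ be the set of pairs $(\zeta,\Lambda)$ with level at least $c$ and $Q=0$. Each mode defines a connected sheet of $V_c$ at high levels. Every point of $V_c$ is connected to a sheet, since a root can be followed continuously as the level increases. Call two modes *joined at level* $c$ if their sheets lie in one component of $V_c$. By (ii), a set that splits off cannot separate joined modes.

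For $n\in\mathbb Z^E$, the translation $\zeta\mapsto\zeta+2\pi\mathrm in$ preserves $V_c$. By (3), it shifts the indices of family $f$ cyclically by $(\mu_f-\mu_{f-1})\cdot n$.

(iii) *Let $G=\bar\nu$ for a cover, or $G=\bar\mu\cup\bar\mu'$ for a pair. Give every term its weight and a sign, obtaining a real matrix $M_\varepsilon$. Dominance holds if and only if $\det M_\varepsilon>0$ for every signing that makes the monomials of the one or two covers positive.*

The argument follows the regularity tests for interval matrices [10]. Call a complex matrix $M$ *admissible* if the moduli of its terms equal their weights on $G$ and are at most their weights elsewhere. Suppose $Mv=0$ with $v\ne0$, and put $x=|v|$. By the triangle inequality, no term of $G$ wins a row by itself.

For a pair, let $\chi_i,\chi_i'$ be the contributions of $\bar\mu,\bar\mu'$ to a contested row $i$ of $Mv$. If $G$ wins all contested rows, then $|\chi_i+\chi_i'|<|\chi_i|+|\chi_i'|$ in each of them. Consequently

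$$
u_i:=-\frac{\chi_i'}{\chi_i}\in\mathbb C\setminus(-\infty,0],\qquad
\prod_i u_i=-\frac{[\mu']}{[\mu]}. \tag{9}
$$

In the product, the components of $v$ cancel around the alternating cycle. The sign arises because the two permutations differ by one cycle through the contested rows.

Suppose that a signing with positive monomials has $\det M_\varepsilon\le0$. Shrinking the terms outside $G$ to zero makes the determinant positive, so we meet a singular real admissible matrix on the way. For a single cover, its null vector disproves dominance. For a pair, dominance would give $u_i>0$ in (9) for a real null vector. This contradicts $[\mu']/[\mu]>0$.

Conversely, let $x$ violate dominance. For a single cover, give its terms the sign $+$. For a pair, choose a contested row $i$ that $G$ does not win. Give the sign $-$ to the $\bar\mu'$ terms of the other contested rows, and $+$ to the rest of $G$. Then $[\mu]$ and $[\mu']$ have the same sign.

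In either case the remaining terms can be given real values, bounded by their weights, so that $Mx=0$. Reversing the sign of one row if necessary makes the monomials positive. The determinant is affine in each remaining term, so it is nonpositive for some signing. This proves (iii).

Multiplying rows by signs shows that

$$
\det M_\varepsilon=\pm r^{N-m}Q\big(r,\pm w(c)\big). \tag{10}
$$

We also note that the monomial of a dominating cover $\nu$ is at least as large in modulus as every other monomial. Indeed, $\det M_\varepsilon/[\nu]$ is a positive function of the signs with mean one, so its Fourier coefficients have modulus at most one.

(iv) *There are thresholds $g_f,h_f\in[-\infty,\infty)$ such that cut $f$ is open exactly for $c>g_f$, and a family with $p\ge2$ is resolved exactly for $c>h_f$.*

By (iii) and compactness, both conditions are open in $c$. They hold for large $c$. For $|\ell_k|/2\le r\le2|\ell_k|$ all monomials except $[\mu],[\mu']$ are then negligible, and at each endpoint one of these two is $2^p$ times the other in modulus.

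Dominance survives positive rescaling of rows and columns, and any decrease of the weights outside $G$. We combine this with duality for the assignment problem, as in [4]. Given costs on the terms, one can subtract row and column constants to obtain reduced costs $\delta_e\ge0$ such that $\sum_{e\in\bar\nu}\delta_e$ is the excess of the cost of $\bar\nu$ over the minimum.

Use cost $\tau_e$ on links and $T_f$ on idle terms. Both $\mu$ and $\mu'$ are optimal. Up to rescaling, the change

$$
(r,c)\mapsto(r\mathrm e^{-T_f\theta},c+\theta),\qquad \theta>0,
$$

multiplies the weights by $\mathrm e^{-\theta\delta_e}$. It therefore preserves dominance of $\mu$, of $\mu'$ and of the pair, which proves (iv).

With cost $0$ on links and $1$ on idle terms, the same argument shows that a nonempty $J_F(c)$ reaches down to $r=0$. We set $g_0=g_F=-\infty$, and $h_f=\max(g_{f-1},g_f)$ when $p=1$. In all cases $h_f\ge\max(g_{f-1},g_f)$.

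(v) *Every block splits off, and so does each mode of a resolved family.*

If $r\in J_f(c)$, every matrix admissible for $\bar\mu_f$ is nonsingular. Shrink the other terms to zero and apply the argument principle on $|\Lambda|=r$. This shows that, at every point of level $c$, exactly $|\mu_f|$ roots of $Q$ lie outside this circle and none lies on it. An open cut thus separates the roots by modulus at all levels above $g_f$. Contour integration makes $Q_S$ holomorphic for each block $S$.

Now let $p\ge2$ and let $\zeta$ have level above $h_f$. Take one of the $p$ roots $\Lambda$ whose modulus lies between $J_f$ and $J_{f-1}$. The pair dominates at $r=|\Lambda|$, so (9) holds for every eigenvector. A fixed coordinate of every eigenvector is then nonzero. Hence the eigenspace is a line, and the $u_i$ depend continuously on $(\zeta,\Lambda)$.

Since $-[\mu']/[\mu]=(\ell_k/\Lambda)^p$, taking principal roots gives

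$$
\Lambda\prod_i u_i^{1/p}=\ell_k(\zeta)
$$

for exactly one $k$ in the family. This label $k$ is locally constant. The number of roots with a given label, counted with multiplicity, is therefore constant on the connected set of points with level above $h_f$.

Translation by $2\pi\mathrm i$ in a link of $\mu'\setminus\mu$ shifts the labels by one, so these $p$ numbers are equal. They sum to $p$, so each is one. The roots of the family are thus simple, and they continue holomorphically to $\operatorname{Re}s>h_f$.

(vi) *If $g_f$ is finite, a real signing at level $g_f$ has a multiple real root occupying positions $|\mu_f|$ and $|\mu_f|+1$ in order of modulus. All modes of families $f$ and $f+1$ are joined at that level.*

For $c>g_f$ write $J_f(c)=(r_1,r_2)$. Comparison of $[\mu_f]$ with $[\mu_0]$ and $[\mu_F]$ confines this interval to a compact subset of $(0,\infty)$ as $c\downarrow g_f$. At both endpoints the spectral radius in (6) equals one. So both are zeros of $\det(D-K)$, which has the form (10) with fixed signs. By (v), they occupy the two stated positions.

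Pass to a sequence $c\downarrow g_f$ along which the endpoints converge. If the limits differed, then $\varrho\le1$ between them at level $g_f$. Also $\varrho\ge1$ there, because the cut is not open. The nonzero polynomial (10) would vanish on an interval. Hence the limits coincide and give a multiple root.

We prove the second assertion by induction over the finite thresholds $g_f$ in decreasing order. Consider the blocks just above level $g_f$. The collision joins a mode of the block ending with family $f$ to a mode of the block beginning with family $f+1$. If either block has several families, all its modes are already joined by induction. So some mode of family $f$ is joined to some mode of family $f+1$.

The alternating cycles of these two families are different, so each contains a term that the other lacks. If such a term is a link, let $n$ be its unit vector. If it is the idle term of node $i$, let $n$ indicate all links entering $i$. Translation by $2\pi\mathrm in$ then shifts one family by $\pm1$ and fixes the other. These translations carry the joined pair to every pair with one member in each family, which completes the induction.

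(vii) *Let $p\ge2$ and $h=h_f>\max(g_{f-1},g_f)$. A real signing at level $h$ has a multiple real root in the positions of family $f$. No set that splits off at level $h$ divides this family.*

Fix $r_+\in J_{f-1}(h)$, and call a signing *aligned* if $[\mu]$ and $[\mu']$ are positive. There are two cases.

Suppose first that $J_f(h)$ is empty, which forces $f=F$. Just above level $h$, the pair dominates on $(0,r_+]$. At level $h$, therefore, every aligned signing satisfies

$$
\Phi_\varepsilon(r):=r^{m-N}\det M_\varepsilon\ge0\quad\text{for }0\le r\le r_+. \tag{11}
$$

Since $\mu'$ dominates at no small $r$, some signing $\varepsilon^0$ with $[\mu']>0$ has $\Phi_{\varepsilon^0}(0)\le0$.

Take reduced costs with $\sum_{e\in\bar\nu}\delta_e=m-|\nu|$, and let $X$ be the set of terms with $\delta_e>0$. Covers of size $m$ avoid $X$, while $\bar\mu$ meets it. Consider all signings that agree with $\varepsilon^0$ outside $X$ and make $[\mu]$ positive. They are aligned and share the value $\Phi_\varepsilon(0)$, which must be zero by (11).

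Averaging over these signings removes $[\nu]$ unless $\bar\nu\cap X$ is empty or equals $\bar\mu\cap X$. In those two cases its degree $m-|\nu|$ in $\Phi_\varepsilon$ is $0$ or $p$. Suppose that one of these polynomials had a nonzero coefficient of degree $j<p$, and take the least such $j$ among all of them. By (11) their coefficients of degree $j$ are nonnegative, yet they average to zero. This is impossible.

Zero is therefore a root of multiplicity $p$. All $p$ sheets of the family converge to this point, so its modes are joined.

Suppose next that there is $r_-\in J_f(h)$. By continuity from higher levels, every aligned determinant is nonnegative on $[r_-,r_+]$. It is positive at both endpoints by (iii). The family is not resolved at level $h$, so one of these determinants vanishes at an interior point $r_*$. This is the required multiple root.

To show that the family cannot be divided, let a set split off at level $h$. The family is a block at that level, so the intersection $S$ of the set with the family also splits off, by contour integration. So do its complement $S'$ in the family and, by (i) and translation, all cyclic shifts $S+j$.

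Give each term its own coefficient $t_e$, with idle terms written as $t_e\Lambda$, and call the matrix $M(t,\Lambda)$. Dividing each row by its idle coefficient recovers the form $\Lambda I-Z$. Let $G=\bar\mu\cup\bar\mu'$. Let $U$ be the set on which $|t_e|$ equals its weight at $(1,h)$ for $e\in G$ and is at most that weight otherwise. We use $\log t_e$ as coordinates for $e\in G$. The *center* of $U$ is the subset where all other $t_e$ vanish.

In these variables $\ell_k$ involves only terms of $G$, and $Y_\nu$ is $[\nu]/[\mu]$ evaluated at $\Lambda=\ell_k$. So the coefficients of $Q_S$ and $Q_{S'}$ are ordinary power series in the $t_e$ with $e\notin G$. By (i), they converge on a neighborhood of $U$ that is the product of a tube and a polydisc.

By (ii), the resultant of $Q_S$ and $Q_{S'}$ can vanish only on coordinate hyperplanes $t_e=0$. Its zero set is a hypersurface, so if nonempty it contains one of these hyperplanes, and hence the center. But at the center the roots are the distinct numbers $\ell_k$. Thus $Q_S$ and $Q_{S'}$ have no common root on $U$.

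Together, their roots are exactly the zeros of $\det M(t,\cdot)$ in $r_-<|\Lambda|<r_+$. This holds at the center, and dominance prevents zeros from crossing either circle as $t$ moves in $U$.

Now take the singular real matrix constructed in (iii) at $(r_*,h)$, with its vector $x$ and row $i$. Rotate the $\bar\mu'$ term of row $i$ once around the origin. The terms outside $G$ carry at least half of this row's load. We can therefore keep $Mx=0$ by setting them equal to their weights times a common, continuously varying factor of modulus at most one. If their load is zero, the whole row has zero load and no adjustment is needed.

This gives a closed loop of matrices along which $r_*$ remains a root. It stays a root of the same one of $Q_S$ and $Q_{S'}$. But one logarithm gains $2\pi\mathrm i$, which turns $Q_S$ into $Q_{S+1}$. The same applies to every shift of $S$. At the starting point, therefore, $r_*$ is a root of all the $Q_{S+j}$ or of none.

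Follow this root to the center, where it becomes some $\ell_k$. Then $k$ belongs to every $S+j$ or to none. So $S$ is the whole family or is empty, and (vii) is proved.

The theorems now follow. Step (v) gives sufficiency in Theorem 1. Step (vi) shows that a block of several families cannot be divided, and (vii) does the same for a block consisting of one unresolved family with $p\ge2$. By (i), it follows that

$$
\gamma_k=h_f\quad\text{for every mode }k\text{ of family }f.
$$

Above level $h_f$, the roots of that family are simple and differ in modulus from all other roots. At a finite level $h_f$, step (vi) or (vii) supplies a multiple real root. This proves Theorem 2, including (7). ∎

Failure to split is robust. *If $S$ does not split off at some level $c_2>c$ for a nonresonant $\tau$, then it does not split off at level $c$ for any sufficiently close delay vector, resonant or not.* Indeed, the formal series (4) are unchanged near $\tau$. For some coefficient of $Q_S$, the left side of (8) with $c'=c$ is unbounded in $\alpha$. Choose one exponent that violates the final bound in (8). For nearby delays the violation persists. No other exponent acquires the same delay, since only finitely many can come close. So (8), which splitting would imply for this exponent, fails.

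We now apply these results to connected vehicles. The linearized car-following model of [2], with each vehicle listening to $d$ others, is the scalar case of (1) with

$$
a_{ij}\in\{0,1\},\qquad a_{ii}=0,\qquad R>0,\qquad L=-\kappa-dR,
$$

where $\kappa>0$ is the cruise-control gain. The uniform flow is stable for all delays, because $|s-L|>dR\ge|R\Lambda|$ for every eigenvalue $\Lambda$ of $B(s)$ when $\operatorname{Re}s\ge0$. Its modes behave differently.

**Corollary.** *Consider a strongly connected network with nonresonant delays, no self-links, gains of equal modulus, and at least $d\ge2$ inputs at every node. Put $\Delta=\max\tau_e-\min\tau_e$ and*

$$
c_*=\frac{\ln(d-1)}{\Delta}\quad(d\ge3),\qquad c_*=\frac1{7N\Delta}\quad(d=2).
$$

*Then no proper nonempty set of modes splits off at level $c_*$. In particular, $\gamma_k\ge c_*>0$ for every mode.*

To prove this, rescale all weights so that the link weights lie in $[q,1]$, where $q=\mathrm e^{-c_*\Delta}$. Comparison with $[\emptyset]$ shows that a nonempty cover can dominate only at $r\le1$. For $x=(1,\dots,1)$, an idle term can win only if $r>dq$, and a link term only if $r<1-(d-1)q$. When $d\ge3$, no nonempty cover can therefore dominate, and Theorem 1 applies.

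When $d=2$ we have $N\ge3$, so $q>0.95$ and $q^N>0.86$. A nonempty cover can dominate only at $r<0.05$, and the empty cover only at $r>1.9$. A nonempty cover of size less than $m$ also needs $r\ge q^N$, by comparison with $[\mu_F]$. Hence no cut is open.

It remains to exclude a resolved family when $F=1$. Then $\mu_1$ is a single cycle. Choose one of its links, from $j$ to $i$, and take $r=1/2$, $x_j=0.55$, $x_i=0.8$ and all other components equal to one.

In row $i$ the pair carries at most $0.95$, while a second input carries at least $q$. So the pair does not win that row. No idle term wins a row, since its load is at most $1/2$. Each remaining link of the cycle has load at most one. The other terms of its row carry at least $0.275+0.8q>1$ in row $j$, and at least $0.5+0.55q>1$ elsewhere. Thus the pair does not dominate at $r=1/2$. ∎

By the robustness statement, these networks admit no splitting at level $0$ on an open set of delays of full measure.

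The growth also appears in the solutions. Let $\phi$ solve the scalar modal equation

$$
\dot\phi(t)=L\phi(t)+R\int_0^t\lambda_k(\xi)\,\phi(t-\xi)\,\mathrm d\xi,\qquad \phi(0)\ne0,\quad R\ne0.
$$

If $\phi(t)=O(\mathrm e^{ct})$, the identity $R\Lambda_k=s-L-\phi(0)/\hat\phi(s)$ continues $\Lambda_k$ meromorphically to $\operatorname{Re}s>c$. This continuation solves the monic equation $Q=0$, so it has no poles, and (i) gives $\gamma_k\le c$. Under the assumptions of the corollary, every such modal solution of the vehicle model is therefore unbounded, although the traffic flow is stable.

For three fully connected vehicles, let $P_1,P_2,P_3$ be the products of the weights $w_e(c)$ around the two-vehicle cycles. Let $C_1,C_2$ be the products around the two orientations of the ring. By (7), the largest growth rate is the largest real zero of the functions

$$
4(\varepsilon_1P_1+\varepsilon_2P_2+\varepsilon_3P_3)^3-27(C_1+\varepsilon_1\varepsilon_2\varepsilon_3C_2)^2,\qquad \varepsilon_i=\pm1. \tag{12}
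$$

In [2], five delays equal $\tau_0$ and the sixth is $\sigma$. This choice is resonant. For $\sigma>\tau_0$, the two modes with infinite memory are

$$
\tfrac12\mathrm e^{-s\tau_0}\Big(1\pm\sqrt{5+4\mathrm e^{-s(\sigma-\tau_0)}}\Big),
$$

and their growth rate is $-\ln(5/4)/(\sigma-\tau_0)<0$.

Now change each delay by at most $\eta/2$ to obtain a nonresonant vector. Label the cycles so that the slow link lies in $P_3$ and $C_2$. At $c=1/(36\eta)$, after rescaling, five weights lie in $[\mathrm e^{-1/36},1]$ and the sixth tends to zero with $\eta$. For small $\eta$, expression (12) is positive there when all signs are positive, because $32\mathrm e^{-1/6}>27$. It is negative when $\varepsilon_1=-\varepsilon_2$.

As $c\to\infty$, one of $C_1^2,P_1^3,P_2^3$ dominates (12). In the first case the function with all signs positive changes sign. In the other cases, one of the functions with $\varepsilon_1=-\varepsilon_2$ does. Hence, for all sufficiently small $\eta$,

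$$
\max_k\gamma_k>\frac1{36\,\eta}.
$$

The largest growth rate tends to $+\infty$ as nonresonant delays approach those of [2], where it is negative.

Fading memory is nevertheless possible with nonresonant delays. For a one-way ring of three nodes with a single backward link, there is one two-node cycle $P$ and one ring cycle $C$, and the largest rate solves $4P^3=27C^2$. All three modes fade exactly when the cycle with the smaller mean delay also gives the larger side of this equation at $c=0$. In any network, replacing $a_e$ by $a_e\mathrm e^{-\theta\tau_e}$ lowers every growth rate by $\theta$. So (7) is the exact threshold for how strongly slow links must be discounted in this way.

In summary, for strongly connected networks with nonresonant delays, we have found the growth rate of every modal delay distribution and all splittings with exponentially fading memory. These results concern the modal equations in the time domain. Stability tests that use the exact eigenvalues of $B(\mathrm i\omega)$ frequency by frequency are unaffected. We have not classified resonant delays, which include the symmetric case $\tau_{ij}=\tau_{ji}$, nor decided whether a distribution with growth rate exactly zero has finite total mass.
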